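\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\title{Super-resolution from the boundary of the frequency band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Ammari found that the resolution limit for two point sources does not change when all frequencies except the origin and the boundary of the band are discarded. This paper asks whether the boundary is also enough for counting $n$ sources. The answer depends on the dimension. In dimension three and higher, the boundary sphere alone gives the same resolution limit as the full ball, for every $n$, to leading order at small noise.

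In the plane, the boundary circle is strictly worse than the disc for every $n\ge4$, and the loss grows like $\sqrt n$. As first the noise level $\sigma$ tends to zero and then $n\to\infty$, the limit for the circle is
\[
(1+o(1))\sqrt{\frac{32\pi n}{\sqrt3\,e}}\;\frac1\Omega\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-2}},
\]
where $\Omega$ is the cutoff frequency and $m_{\min}$ the least amplitude. For the disc the prefactor stays below $8$. The constant is attained by nearly hexagonal arrays of sources. Neither positivity nor a measurement at the zero frequency improves it.
\end{abstract}

\section{Introduction}

An imaging system transmits a bounded band of frequencies, and this limits its ability to separate nearby point sources. The frequencies in the band are not equally useful. It is a classical observation in optics that blocking the centre of a pupil narrows the central diffraction spot, at the price of brighter rings.

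Liu and Ammari \cite{LA} proved a precise statement of this kind for noisy data. They computed the two-point resolution limit exactly, and observed in \cite[Section 4.4]{LA} that the formula is the same for every mask that keeps the origin and the boundary of the band. This raises a question that does not seem to have been considered. \emph{Is the interior of the band superfluous only for two sources, or for any number of them?}

\subsection{Measurements on the boundary of the band}

In several settings the boundary is all that one has. A thin annular pupil under coherent illumination samples the Fourier transform of the object on a circle. So does a circular sensor array in two-dimensional direction finding \cite{MZ}. The far field radiated by point sources at one wave number is their Fourier transform on a circle or a sphere. In each case one would like to know how much resolution a filled aperture would add.

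\subsection{Previous mathematical contributions}

We first fix the model. Let $B=\{\omega\in\R^k:|\omega|\le\Omega\}$, let $S=\partial B$, and let $K$ be a compact set with $S\subseteq K\subseteq B$. A source $\mu=\sum_{j=1}^na_j\delta_{y_j}$, with $n\ge2$, $y_j\in\R^k$, $a_j\in\C$ and $|a_j|\ge m_{\min}$, produces the measurement
\begin{equation}\label{model}
Y(\omega)=\F[\mu](\omega)+W(\omega)=\sum_{j=1}^na_je^{iy_j\cdot\omega}+W(\omega),\qquad |W(\omega)|<\sigma,\quad\omega\in K.
\end{equation}
A discrete measure $\widehat\mu$ is \emph{$\sigma$-admissible} if $|\F[\widehat\mu]-Y|<\sigma$ on $K$. The following definition is that of \cite{LZ1,LZ2,LA}, with the aperture made explicit.

\begin{defi}
The computational resolution limit $\D_K(k,n)$ is the infimum of the numbers $d$ with this property: if $|y_j-y_p|\ge d$ for all $j\ne p$, then no measurement \eqref{model} has a $\sigma$-admissible measure with fewer than $n$ atoms. We write $\D_K^+(k,n)$ when both $\mu$ and $\widehat\mu$ are required to be positive.
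\end{defi}

In \cite{LA} the sources are also confined to a ball of radius $(n-1)\pi/(2\Omega)$. Our upper bounds do not need this, and our examples fit in that ball, so the theorems below hold under either convention.

The stability theory of sparse super-resolution goes back to Donoho \cite{Don}, and minimax rates for off-the-grid clusters were found in \cite{BGY}. Liu and Zhang \cite{LZ1,LZ2} showed that $\D_B(k,n)$ has order $\Omega^{-1}(\sigma/m_{\min})^{1/(2n-2)}$, and positive sources were treated in \cite{LHA}. For $k=1$ the prefactor is at most $2e\pi$ \cite{LA}. In general dimension, Huang, Li and Liu \cite{HLL} recently obtained the prefactor $4\sqrt2\,\pi n(3/\sqrt5)^k$ for a cubic band and $\ell^1$ separation, and suggested that the factor $n$ can be removed. The exact two-point formula of \cite{LA} is
\begin{equation}\label{twopoint}
\D_K(k,2)=\D_K^+(k,2)=\frac4\Omega\arcsin\sqrt{\frac{\sigma}{m_{\min}}},\qquad\frac\sigma{m_{\min}}\le\frac12,
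\end{equation}
for $K\supseteq S\cup\{0\}$. Its dependence on the two amplitudes is studied in \cite{HLW}. For a filled band, collinear clusters are known to have the worst order of conditioning \cite{Li,DB}.

These estimates for $n$ sources use frequencies that lie on segments or grids, and a sphere contains neither. For data at one wave number in three dimensions, El Badia and Nara \cite{EN} gave an algebraic reconstruction of point sources from their planar projections. We are not aware of an earlier determination of $\D_S(k,n)$.

\subsection{Main contributions of this paper}

The first contribution is a pair of location-amplitude identities for data on a circle (Theorem \ref{thm:id}). They play the role that the identities of \cite[Section 2]{LA} play for an interval.

The second is that the boundary suffices when $k\ge3$ (Theorem \ref{thm:high}). For every $n$, as $\sigma/m_{\min}\to0$,
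\begin{equation}\label{cn}
\D_S(k,n)\sim\D_B(k,n)\sim\frac{c_n}\Omega\Big(\frac\sigma{m_{\min}}\Big)^{\frac1{2n-2}},\qquad c_n=2\binom{2n-2}{n-1}^{\frac1{n-1}}<8 .
\end{equation}

The third and main contribution is that the boundary does not suffice in the plane, together with the exact size of the loss (Theorem \ref{thm:plane}). The disc still has the prefactor $c_n$. The circle has a strictly larger one for each $n\ge4$, and for large $n$ its prefactor is
\[
(1+o(1))\sqrt{\frac{32\pi n}{\sqrt3\,e}}\approx4.62\sqrt n .
\]
The same asymptotics hold for positive sources, and for the mask $S\cup\{0\}$ allowed in \cite{LA}. The sources that attain this constant fill a disc with the density of the hexagonal packing.

Finally, \eqref{twopoint} remains exact without the zero frequency whenever $k\ge2$ (Theorem \ref{thm:two}).

These results decide whether the boundary suffices at small noise for all $k,n\ge2$ except $(k,n)=(2,3)$, which we leave open. Unlike the bounds of \cite{LZ2,HLL}, our results for $n\ge3$ are asymptotic: we do not estimate how small the noise must be for a given $n$.

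\subsection{Organization of the paper}

Section \ref{sec:id} contains the identities. Section \ref{sec:high} treats dimensions $k\ge3$, Section \ref{sec:plane} the plane, and Section \ref{sec:two} the case of two sources. Three elementary estimates are proved in the Appendix.

By scaling, we take $\Omega=m_{\min}=1$ in Section \ref{sec:id} and in all proofs. We write $\|\nu\|_K=\max_K|\F[\nu]|$ and $\nu(f)=\int f\,d\nu$. Translating $\nu$ does not change $\|\nu\|_K$.

\section{Location-amplitude identities on the circle}\label{sec:id}

In this section $k=2$, and we identify $\R^2$ with $\C$. For $l\ge0$ put
\[
\J_l(r)=l!\,(2/r)^lJ_l(r),\qquad u_l(z)=z^l\J_l(|z|),\qquad u_{-l}=\overline{u_l},
\]
where $J_l$ is the Bessel function. Each $\J_l$ is a power series in $r^2$, and $1-r^2/4\le\J_l(r)\le1$ for $0\le r\le1$. The Jacobi--Anger expansion reads
\begin{equation}\label{JA}
\F[\nu](\cos\phi,\sin\phi)=\sum_{l\in\mathbb Z}\frac{i^{|l|}\,\nu(u_l)}{2^{|l|}|l|!}\,e^{-il\phi}.
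\end{equation}
In particular, $|\nu(u_l)|\le2^{|l|}|l|!\,\|\nu\|_S$.

\subsection{Statement of the identities}

Fix $N\ge0$. Let $\nu=\sum_{p=1}^{N+1}a_p\delta_{z_p}$ and $P(z)=\prod_{p=1}^{N+1}(z-z_p)$. The amplitudes are arbitrary complex numbers, and the points need not be distinct.

\begin{thm}\label{thm:id}
Suppose that $|z_p|\le\delta$ for all $p$. As $\delta\to0$, the sum of the terms with $|l|>N$ in \eqref{JA} is $o(1)\|\nu\|_S$, and for every $t$,
\begin{equation}\label{ids}
a_tP'(z_t)=\nu(u_N)+o(1)\|\nu\|_S,\qquad a_t\overline{P'(z_t)}=\nu(u_{-N})+o(1)\|\nu\|_S .
\end{equation}
The $o(1)$ terms are uniform in the amplitudes, the points and $\phi$.
\end{thm}

The uniformity matters because the atoms of an admissible measure may collide, and their amplitudes may be arbitrarily large. We shall use the theorem in the following form.

\begin{cor}\label{cor:id}
If $N\ge1$ and $|z_p|\le\delta$ for all $p$, then, as $\delta\to0$,
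\begin{equation}\label{sharp}
|a_tP'(z_t)|\le\big(2^{N-1}N!+o(1)\big)\|\nu\|_S .
\end{equation}
There is also a constant $C_N$ such that, for arbitrary points $z_p\in\C$,
\begin{equation}\label{global}
|a_t|\prod_{p\ne t}\min(1,|z_t-z_p|)\le C_N\|\nu\|_S .
\end{equation}
\end{cor}

\subsection{Proof of Theorem \ref{thm:id}}

Data on the circle control integrals of solutions of $\Delta f+f=0$. Products of such solutions are not solutions, so we need another way to prescribe zeros. The next lemma is a variant of the Bers--Vekua similarity principle \cite{Vek}.

\begin{lem}\label{lem:vekua}
Let $0<r\le1/2$, and let $h$ be a nonzero polynomial in $z$. There is a continuous function $g$ on $\{|z|\le r\}$ with $|g-1|\le2r^2$ such that $f=hg$ solves $\Delta f+f=0$ in $\{|z|<r\}$.
\end{lem}

\begin{proof}
For bounded $g$ on the disc, let
\[
\mathcal Cg(z)=\frac1\pi\int_{|\zeta|<r}\frac{g(\zeta)}{z-\zeta}\,dA(\zeta),\qquad\mathcal C'g=\overline{\mathcal C\bar g}.
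\]
These functions are continuous and bounded by $2r\|g\|_\infty$, and $\bar\partial\mathcal Cg=\partial\mathcal C'g=g$ as distributions. Define
\[
Lg=\frac14\,\mathcal C\Big(\frac{\bar h}h\,\mathcal C'\Big(\frac h{\bar h}\,g\Big)\Big).
\]
Then $\|L\|\le r^2$ on $L^\infty$. Since $\Delta=4\partial\bar\partial$, we have $\Delta(hLg)=\partial\big(\bar h\,\mathcal C'(hg/\bar h)\big)=hg$. Take $g=(I+L)^{-1}1$. Then $g=1-Lg$ is continuous, $|g-1|\le r^2/(1-r^2)$, and $\Delta(hg)=-hg$.
\end{proof}

We now prove the theorem.

\begin{proof}
Put $r=\sqrt\delta$ and $\beta_l=\nu(u_l)/(r^{|l|}\J_{|l|}(r))$. Since $\delta<r$, the sequence $\beta$ belongs to $\ell^2(\mathbb Z)$. Let $f$ be continuous on $\{|z|\le r\}$ and solve $\Delta f+f=0$ inside, and let $f_l$ be the Fourier coefficients of $f(re^{i\theta})$. Separation of variables gives
\begin{equation}\label{pairing}
\nu(f)=\sum_lf_l\beta_l .
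\end{equation}
Write $\|\cdot\|_2$ for the normalized $L^2$ norm on $|z|=r$. On this circle $P(z)=z^{N+1}(1+o(1))$.

Apply Lemma \ref{lem:vekua} to $h=PR$, where $R$ is any nonzero polynomial. The resulting $f$ vanishes at all the $z_p$, so $\nu(f)=0$. Also $\|f-z^{N+1}R\|_2\le o(1)\|z^{N+1}R\|_2$, uniformly in $R$. By \eqref{pairing},
\[
\Big|\sum_{l>N}(z^{N+1}R)_l\,\beta_l\Big|\le o(1)\,\|z^{N+1}R\|_2\,\|\beta\|_{\ell^2}.
\]
Taking the supremum over $R$ gives $\sum_{l>N}|\beta_l|^2\le o(1)\|\beta\|_{\ell^2}^2$. The function $\bar f$ gives the same bound for $l<-N$. Hence, for small $\delta$,
\begin{equation}\label{beta}
\|\beta\|_{\ell^2}\le2\Big(\sum_{|l|\le N}|\beta_l|^2\Big)^{1/2}\le Cr^{-N}\|\nu\|_S,
\end{equation}
with $C$ depending only on $N$. Thus $|\nu(u_l)|\le Cr^{|l|-N}\|\nu\|_S$ for all $l$, which proves the first assertion.

Next apply the lemma to $h=P/(z-z_t)$. Now $\nu(f)=a_tP'(z_t)g(z_t)$ and $\|f-z^N\|_2=o(r^N)$. By \eqref{pairing} and \eqref{beta},
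\[
a_tP'(z_t)g(z_t)=r^N\beta_N+o(1)\|\nu\|_S .
\]
Since $g(z_t)\to1$, $\J_N(r)\to1$ and $\nu(u_N)=O(\|\nu\|_S)$, this is the first identity in \eqref{ids}. The second follows in the same way from $\bar f$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:id}}

\begin{proof}
\textbf{Step 1.} Let $G(\phi)$ be the sum of the terms with $|l|\le N$ in \eqref{JA}. Averaging $(-1)^jG(\phi+j\pi/N)$ over $0\le j<2N$ leaves only the terms $l=\pm N$. Choosing $\phi$ to align their phases, we obtain
\[
|\nu(u_N)|+|\nu(u_{-N})|\le2^NN!\max|G|\le(2^NN!+o(1))\|\nu\|_S .
\]
The first inequality here is Visser's \cite{Vis}. Together with \eqref{ids}, this proves \eqref{sharp}.

\textbf{Step 2.} Suppose that \eqref{global} fails. Take a sequence of measures along which its left side is positive and $\|\nu\|_S$ divided by the left side tends to zero. Pass to a subsequence along which every difference $z_p-z_{p'}$ converges or tends to infinity. Put $p$ and $p'$ in the same group $I$ if their difference tends to zero, and write $\nu=\sum_I\nu_I$ accordingly.

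By Theorem \ref{thm:id}, applied to a translate of the group containing $t$, the left side of \eqref{global} is $O(\max_I\|\nu_I\|_S)$. Normalize so that this maximum is $1$. Then $\|\nu\|_S\to0$.

Choose a point $\xi_I$ in each group. By Theorem \ref{thm:id}, along a further subsequence,
\[
\F[\nu_I](\omega)=e^{i\omega\cdot\xi_I}\big(G_I(\phi)+o(1)\big),\qquad\omega=(\cos\phi,\sin\phi),
\]
where the $G_I$ are fixed trigonometric polynomials and some $G_{I_0}$ is nonzero. Translate so that $\xi_{I_0}=0$. If $\xi_I\to\infty$, then $e^{i\omega\cdot\xi_I}\to0$ weakly in $L^2(S)$, because $J_l(|\xi_I|)\to0$ for each $l$. The other $\xi_I$ have distinct limits $\xi_I^*$, and so
\[
\sum_Ie^{i\omega\cdot\xi_I^*}G_I(\phi)=0,
\]
where the sum runs over these groups, including $I_0$.

This identity extends to complex $\phi=\phi_0+is$. There the exponential has modulus $\exp(b_I\sinh s)$, with $b_I=\im(\overline{\xi_I^*}e^{i\phi_0})$. Choose $\phi_0$ so that the $b_I$ are distinct. Each nonzero $G_I$ satisfies $\log|G_I(\phi_0+is)|=O(s)$ as $s\to\infty$. One term therefore dominates all the others, which is a contradiction.
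\end{proof}

\section{Number detection in dimension three and higher}\label{sec:high}

From now on $N=2n-2$, and $c_n$ is the constant in \eqref{cn}.

\begin{thm}\label{thm:high}
Let $n\ge2$. Suppose that $k\ge3$ and $S\subseteq K\subseteq B$, or that $k\le2$ and $K=B$. As $\sigma/m_{\min}\to0$, both $\D_K(k,n)$ and $\D_K^+(k,n)$ equal
\[
\frac{c_n+o(1)}\Omega\Big(\frac\sigma{m_{\min}}\Big)^{\frac1{2n-2}}.
\]
\end{thm}

In three dimensions, therefore, the far field at the highest wave number counts sources as well, to leading order, as the far fields at all wave numbers up to it.

\subsection{Reduction to a limiting configuration}

Let $E_K(d)$ be the infimum of $\|\mu-\widehat\mu\|_K$ over all $\mu$ with $n$ atoms of modulus at least $1$ and separation at least $d$, and all $\widehat\mu$ with at most $n-1$ atoms. Define $E_K^+(d)$ in the same way with positive measures. Both functions are nondecreasing, and
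\begin{equation}\label{order}
E_S\le E_K\le E_K^+\le E_B^+ .
\end{equation}
The measure $\widehat\mu$ is admissible for some measurement of $\mu$ exactly when $\|\mu-\widehat\mu\|_K<2\sigma$; for one direction take $Y=\F[\mu+\widehat\mu]/2$. Hence $\D_K=\inf\{d:E_K(d)\ge2\sigma\}$. Put $T_K(d)=2^{N-1}N!\,d^{-N}E_K(d)$. For $T>0$ it follows that
\begin{equation}\label{convert}
\begin{aligned}
\liminf_{d\to0}T_K(d)\ge T&\quad\Longrightarrow\quad\limsup_{\sigma\to0}\sigma^{-1/N}\D_K\le2(N!/T)^{1/N},\\
\limsup_{d\to0}T_K(d)\le T&\quad\Longrightarrow\quad\liminf_{\sigma\to0}\sigma^{-1/N}\D_K\ge2(N!/T)^{1/N}.
\end{aligned}
\end{equation}
The same holds with superscripts $+$. The value of $T$ that gives $c_n$ is
\[
T_n=(n-1)!^2\Big/\binom{2n-2}{n-1}=\Big(\sum_{j=1}^n\frac1{(j-1)!^2\,(n-j)!^2}\Big)^{-1}.
\]

The restriction of $\F[\nu]$ to a great circle is the Fourier transform of the orthogonal projection of $\nu$ onto the plane of that circle. Thus Corollary \ref{cor:id} applies to every planar projection of $\nu$, with $\|\nu\|_S$ on the right side.

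\begin{lem}\label{lem:limit}
Let $k\ge2$. Consider a sequence of pairs $(\mu,\widehat\mu)$ as above, with $d\to0$ and $2^{N-1}N!\,d^{-N}\|\mu-\widehat\mu\|_S\to T<\infty$. Write $\nu=\mu-\widehat\mu=\sum_{p=1}^{N+1}a_p\delta_{y_p}$, where the first $n$ terms form $\mu$ and the others may have zero amplitude. After relabelling the atoms of $\mu$ and passing to a subsequence, the following hold.
\begin{enumerate}
\item[(a)] The limits $x_p=\lim(y_p-y_1)/d$ exist, and $x_p\ne0$ for $p\ne1$.
\item[(b)] If $x_1,\dots,x_n$ have distinct orthogonal projections $z_1,\dots,z_n$ onto a plane, then
\[
T\ge\Big(\sum_{j=1}^n|A'(z_j)|^{-2}\Big)^{-1},\qquad A(z)=\prod_{j=1}^n(z-z_j).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The $n$ open balls of radius $d/2$ about the atoms of $\mu$ are disjoint. One of them, say that about $y_1$, contains none of the $n-1$ points $y_p$ with $p>n$. Pass to a subsequence along which the directions of the vectors $y_p-y_1$ converge, and choose a plane orthogonal to none of the limits. By \eqref{global}, there is $c>0$ such that
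\[
\prod_{p\ne1}\min(1,c|y_p-y_1|)=O(d^N).
\]
Each of the $N$ factors is at least $cd/2$, so each is $O(d)$. This gives (a).

For (b), let $z_p$ be the projection of $x_p$ and put $Q(z)=\prod_{p>n}(z-z_p)$. Since $|a_j|\ge1$, inequality \eqref{sharp} gives $|A'(z_j)Q(z_j)|\le T$ for $j\le n$. As $Q$ is monic of degree $n-1$, Lagrange interpolation yields
\[
1=\sum_{j=1}^n\frac{Q(z_j)}{A'(z_j)}\le T\sum_{j=1}^n|A'(z_j)|^{-2}.\qedhere
\]
\end{proof}

We also need a fact about directions.

\begin{lem}\label{lem:dir}
Let $X\subset\R^k\setminus\{0\}$ be finite. If every nonzero difference of two elements of $X$ is parallel to an element of $X$, then $X$ lies on a line through the origin.
\end{lem}

\begin{proof}
A generic projection reduces the statement to $k=2$. Suppose that $X$ meets exactly $s\ge2$ lines through the origin, with angles $0\le\phi_1<\dots<\phi_s<\pi$. Choose points $r_je^{i\phi_j}\in X$ with $r_j\in\R$, and put $\phi_{s+1}=\phi_1+\pi$ and $r_{s+1}=-r_1$. For some $j$, the numbers $r_j$ and $r_{j+1}$ have opposite signs. The difference of the two corresponding points spans a line with angle strictly between $\phi_j$ and $\phi_{j+1}$. No element of $X$ lies on that line.
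\end{proof}

\subsection{Proof of Theorem \ref{thm:high}}

\begin{proof}
\textbf{Step 1.} We show that $T:=\liminf T_S(d)\ge T_n$ for $k\ge3$. We may assume $T<\infty$ and take a sequence as in Lemma \ref{lem:limit}. We claim that $X=\{x_p:p\ne1\}$ satisfies the hypothesis of Lemma \ref{lem:dir}.

Suppose instead that $v=x_p-x_{p'}\ne0$, with $p,p'\ne1$, is parallel to no element of $X$. Since $\dim v^\perp\ge2$, there is a plane $\Pi\subseteq v^\perp$ on which no element of $X$ projects to zero. Choose planes $\Pi_d\to\Pi$ orthogonal to $y_p-y_{p'}$. On $\Pi_d$ the points $y_p$ and $y_{p'}$ have the same projection, so the projection of $\nu$ can be written with only $N$ terms. The projection of $y_1$ is at distance at least $cd$ from the other $N-1$ points. By \eqref{global}, $\|\nu\|_S\ge c'd^{N-1}$, contradicting $T<\infty$.

Thus all the $x_p$ are collinear. Apply Lemma \ref{lem:limit}(b) to a plane containing them. The points $z_1,\dots,z_n$ are $1$-separated. If we number them along the line, then $|A'(z_j)|\ge(j-1)!\,(n-j)!$, and so $T\ge T_n$.

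For $k\le2$, embed $\R^k$ in $\R^3$. The unit sphere of $\R^3$ projects onto the unit ball of $\R^k$. The case just proved therefore gives $\liminf T_B(d)\ge T_n$.

\textbf{Step 2.} We show that $\limsup T_B^+(d)\le T_n$ in every dimension. Let $A(x)=\prod_{j=1}^n(x-j)$, and let $Q$ be the polynomial of degree at most $n-1$ with $Q(j)=T_n/A'(j)$. Its coefficient of $x^{n-1}$ is $T_n\sum_jA'(j)^{-2}=1$. Its values alternate in sign, so it has one zero in each interval $(j,j+1)$. Hence $P=AQ$ has $N+1$ simple real zeros $x_p$. Moreover $P'(j)=T_n$, and $P'<0$ at the zeros of $Q$.

Let $\sum_lb_l\omega^l$ be the monic Chebyshev polynomial of degree $N$. It is even, and its maximum modulus on $[-1,1]$ is $2^{1-N}$. Define real weights $a_p$ by the Vandermonde system
\[
\sum_pa_px_p^l=T_n\,(id)^{N-l}\frac{l!}{N!}\,b_l,\qquad0\le l\le N .
\]
As $d\to0$ we have $a_p\to T_n/P'(x_p)$. So the weights at $1,\dots,n$ tend to $1$, and the other weights are negative. Place these weights at the points $dx_p$ of the first coordinate axis. By Taylor's formula, the resulting measure satisfies
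\[
\F[\nu](\omega)=T_n\frac{(id)^N}{N!}\sum_lb_l\omega_1^l+O(d^{N+1}),\qquad\omega\in B .
\]
After multiplication by $1+o(1)$, its positive and negative parts form a pair allowed in $E_B^+(d)$. This proves the claim. The theorem follows from \eqref{order} and \eqref{convert}.
\end{proof}

\section{Number detection in dimension two}\label{sec:plane}

Step 1 above used a third dimension to merge two atoms by projection. In the plane this is impossible, and the conclusion is false.

\begin{thm}\label{thm:plane}
Let $\D$ be one of $\D_S(2,n)$, $\D_S^+(2,n)$ and $\D_{S\cup\{0\}}(2,n)$. Let $\underline C(n)$ and $\overline C(n)$ be the lower and upper limits of $\Omega\D\,(\sigma/m_{\min})^{-1/(2n-2)}$ as $\sigma/m_{\min}\to0$. Then
\begin{equation}\label{law}
\lim_{n\to\infty}\frac{\underline C(n)}{\sqrt n}=\lim_{n\to\infty}\frac{\overline C(n)}{\sqrt n}=\sqrt{\frac{32\pi}{\sqrt3\,e}} .
\end{equation}
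For $\D_S(2,n)$ and $\D_S^+(2,n)$ we also have $\underline C(n)>c_n$ for every $n\ge4$.
\end{thm}

The loss is already substantial for small $n$. For $n=7$, the proof shows that a regular hexagon with its centre makes the limit for the circle more than $1.69$ times that for the disc.

The upper bound in \eqref{law} will follow from Lemma \ref{lem:limit} and a packing inequality. For the lower bound, the identities \eqref{ids} indicate where to look. They suggest that in a bad configuration $P'(z_t)/\overline{P'(z_t)}$ should not depend on $t$, so that $1/P$ has real residues after a rotation. Such polynomials also describe polynomial vector fields with only isochronous centres \cite{FM}, although we do not use that theory. We first turn these polynomials into indistinguishable sources, and then construct one whose zeros are densely packed.

\subsection{Sources from polynomials with real residues}

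\begin{prop}\label{prop:poly}
Let $P(z)=\prod_{j=1}^n(z-\xi_j)^{w_j}$ have degree $2n-1$, where $w_j\ge1$ and the $\xi_j$ have minimum distance $d_P>0$. Suppose that all residues of $1/P$ are real, and that those at simple zeros of $P$ are positive. Put $T_P=d_P^{-N}\max_{w_j=1}P'(\xi_j)$. Then
\[
\limsup_{d\to0}T_S^+(d)\le T_P .
\]
If exactly two of the $w_j$ are at least $4$, then also $\limsup_{d\to0}T_{S\cup\{0\}}(d)\le T_P$.
\end{prop}

\begin{proof}
Write $m_l=\sum_pa_pz_p^l$ for the moments of $\sum_pa_p\delta_{z_p}$. We use the following fact twice. If there are at least $L$ distinct points, with nonzero real weights, then
\begin{equation}\label{momentmap}
(a_1,z_1,\dots,z_L)\longmapsto(m_0,m_1,\dots,m_L)\in\R\times\C^L
\end{equation}
has invertible differential. Indeed, the differential is block triangular, and its diagonal blocks are $1$ and the scaled Vandermonde matrix $(la_pz_p^{l-1})$.

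\textbf{Step 1: splitting the multiple zeros.} Write $1/P=\sum_j\sum_{l<w_j}\gamma_{jl}(z-\xi_j)^{-l-1}$. Then $\gamma_{j0}\in\R$ and $\gamma_{j,w_j-1}\ne0$. For polynomials $h$ in $z$, put
\begin{equation}\label{Lambda}
\Lambda(h)=\sum_j\sum_{l<w_j}\gamma_{jl}\frac{h^{(l)}(\xi_j)}{l!}.
\end{equation}
This is the sum of the residues of $h/P$. Thus $\Lambda(z^l)=0$ for $l<N$, and $\Lambda(z^N)=1$.

Introduce parameters $\xi_j'$ near $\xi_j$ and $\gamma_{jl}'$ near $\gamma_{jl}$, keeping $\gamma_{j0}'=\gamma_{j0}$. If $w_j=1$, set $\nu_j=\gamma_{j0}\delta_{\xi_j'}$. If $w=w_j\ge2$, start from the $w$-point measure
\[
b_j\Big((w-1)\delta_0-\sum_{x^{w-1}=e^{i\alpha_j}}\delta_x\Big),\qquad b_j,\alpha_j\in\R .
\]
Its moments of order less than $w-1$ vanish. For either sign of $b_j$, we can choose $|b_j|$ and $\alpha_j$ so that $m_{w-1}=\gamma_{j,w-1}$. By \eqref{momentmap}, for small $\epsilon_j$ there is a nearby real measure $\rho_j$ with $w$ atoms and with moments
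\[
m_l(\rho_j)=\epsilon_j^{\,w-1-l}\gamma_{jl}',\qquad0\le l<w .
\]
It depends smoothly on the parameters. For $\epsilon_j>0$, let $\nu_j$ be the image of $\epsilon_j^{1-w}\rho_j$ under $x\mapsto\xi_j'+\epsilon_jx$. Then
\[
\nu_j(h)=\sum_{l<w}\gamma_{jl}'\frac{h^{(l)}(\xi_j')}{l!}+\sum_{l\ge w}\epsilon_j^{\,l+1-w}m_l(\rho_j)\frac{h^{(l)}(\xi_j')}{l!}.
\]
So $\sum_j\nu_j$ has total mass zero, and its moments extend smoothly to $\epsilon=(\epsilon_j)=0$. There they are given by \eqref{Lambda} with primed parameters.

At the base point, the differential of $(m_1,\dots,m_{N-1})$ with respect to the complex variables $\xi_j'$ and $\gamma_{jl}'$, $l\ge1$, is onto. Otherwise there would be a nonzero polynomial $h$ of degree less than $N$, with $h(0)=0$, for which all these derivatives of \eqref{Lambda} vanish. The derivatives in $\gamma_{jl}'$ give $h^{(l)}(\xi_j)=0$ for $1\le l<w_j$. The derivative in $\xi_j'$ then gives $h^{(w_j)}(\xi_j)=0$. So $h'$ would have $N+1$ zeros, which is impossible.

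By the implicit function theorem, we obtain real measures $\nu_\epsilon$ with $N+1$ distinct atoms, depending continuously on the small positive numbers $\epsilon_j$, such that
\begin{equation}\label{moments}
m_0=\dots=m_{N-1}=0,\qquad m_N\to1\quad\text{as }\epsilon\to0 .
\end{equation}
Call an atom \emph{central} if it comes from a simple zero or from one of the terms $\delta_0$. There are $n$ central atoms, and they tend to the points $\xi_j$. Their weights are $1/P'(\xi_j)$ if $w_j=1$, and tend to $\pm\infty$, with the sign of $b_j$, otherwise. If all $b_j>0$, the central atoms are positive and the other $n-1$ atoms are negative.

\textbf{Step 2: from moments to Fourier data.} Fix $\epsilon$. For a real measure $\sum_pa_p\delta_{z_p}$ near $\nu_\epsilon$, let $\nu^s=\sum_pa_p\delta_{sz_p}$. The quantity
\[
s^{-l}\nu^s(u_l)=\sum_pa_pz_p^l\,\J_l(s|z_p|)
\]
is smooth in all variables and equals $m_l$ at $s=0$. By \eqref{momentmap} with $L=N-1$, a change of the atoms that tends to zero with $s$ makes it vanish for $0\le l<N$. The weights are real, so $\nu^s(u_{-l})=0$ for these $l$ as well. Now \eqref{JA} gives
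\begin{equation}\label{small}
2^{N-1}N!\,s^{-N}\|\nu^s\|_S\longrightarrow|m_N(\nu_\epsilon)|\qquad\text{as }s\to0 .
\end{equation}
Given a small $\eta>0$, take $\epsilon$ and then $s$ small, and multiply $\nu^s$ by $(1+\eta)\max_{w_j=1}P'(\xi_j)$. Let $\mu$ consist of the central atoms, and let $-\widehat\mu$ be the rest. With all $b_j>0$, this pair is allowed in $E_S^+(d)$ for $d=(1-\eta)sd_P$. Letting $s$, $\epsilon$ and $\eta$ tend to zero in turn proves the first assertion.

\textbf{Step 3: the zero frequency.} Put $X(\epsilon)=\nu_\epsilon(|z|^2)$. Since $\nu^s(u_0)=0$, we have
\begin{equation}\label{zero}
\frac4{s^2}\F[\nu^s](0)=\frac4{s^2}\sum_pa_p\big(1-\J_0(s|z_p|)\big)\longrightarrow X(\epsilon)\qquad\text{as }s\to0 .
\end{equation}
A zero of multiplicity $w_j\ge2$ contributes to $X(\epsilon)$ the amount
\[
|\xi_j'|^2\gamma_{j0}+2\re\big(\overline{\xi_j'}\gamma_{j1}'\big)+\epsilon_j^{3-w_j}\rho_j(|x|^2),
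\]
and $\rho_j(|x|^2)\to-(w_j-1)b_j$ as $\epsilon\to0$. Only the two zeros with $w_j\ge4$ give unbounded contributions. Choose opposite signs for their $b_j$. Then every box $0<\epsilon_j<\epsilon_0$ contains a closed segment at whose ends $X$ has opposite signs.

The correction in Step 2 is locally unique. It is therefore continuous along this segment, and \eqref{small} and \eqref{zero} hold uniformly there. For each small $s$, the intermediate value theorem gives a point of the segment with $\F[\nu^s](0)=0$. At that point $\|\nu^s\|_{S\cup\{0\}}=\|\nu^s\|_S$. We conclude as in Step 2, now without positivity, letting $s$, $\epsilon_0$ and $\eta$ tend to zero in turn.
\end{proof}

\subsection{A nearly hexagonal configuration}

Put $\kappa=2\pi/\sqrt3$. A large disc of radius $r$ contains about $\kappa r^2$ points of the hexagonal lattice $\mathbb Z+e^{i\pi/3}\mathbb Z$.

\begin{prop}\label{prop:hex}
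For every large $n$ there is a polynomial $P$ satisfying all the hypotheses of Proposition \ref{prop:poly}, including the last one, with
\[
T_P^{1/N}\le(1+o(1))\sqrt{\frac n{e\kappa}} .
\]
\end{prop}

We rotate each lattice point about the origin by its own small angle, and choose the angles so that the residues become positive. This is possible because the Jacobian of the phases of the residues has a positive definite symmetric part.

\begin{proof}
\textbf{Step 1: the polynomial.} List the lattice points as $0=\lambda_0,\lambda_1,\dots$ in order of nondecreasing modulus. Then $|\lambda_j|=\sqrt{j/\kappa}+O(1)$. Let $q=\lfloor n^{4/5}\rfloor$ and
\[
w_0=q,\qquad w_1=4,\qquad w_j=1\quad(2\le j\le q+2),\qquad w_j=2\quad(q+3\le j\le n-1).
\]
These multiplicities sum to $2n-1$. For $t=(t_1,\dots,t_{n-1})$ in the cube $\mathcal Q=\{\|t\|_\infty\le n^{-11/20}\}$, put
\[
z_0=0,\qquad z_j=e^{it_j}\lambda_j,\qquad P(z)=\prod_{j=0}^{n-1}(z-z_j)^{w_j}.
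\]
All estimates below are uniform on $\mathcal Q$. We have $|z_j-\lambda_j|=O(n^{-1/20})$, so $d_P\ge1-o(1)$. A simple zero has $|z_j|\le C\sqrt q$, and hence
\[
|P'(z_j)|\le(C\sqrt q)^{q+4}\prod_{p=1}^{n-1}\Big(\sqrt{p/\kappa}+C\sqrt q\Big)^2\le\frac{(n-1)!}{\kappa^{n-1}}\,e^{O(q\log n+\sqrt{qn})} .
\]
The exponent on the right is $o(n)$, so Stirling's formula gives the stated bound on $T_P$. It remains to choose $t$ so that the residues at $z_1,\dots,z_{n-1}$ are positive. The residue at $0$ is then real, because the residues sum to zero.

\textbf{Step 2: the residues.} For $j\ge1$, substitute $z=z_j(1-x)$. The residue of $1/P$ at $z_j$ is then seen to be
\begin{equation}\label{res}
\frac{\psi_j}{(-z_j)^{w_j-1}\prod_{p\ne j}(z_j-z_p)^{w_p}},
\end{equation}
where $\psi_j$ is the coefficient of $x^{w_j-1}$ in
\[
\prod_{p\ne j}\Big(1-\frac{xz_j}{z_j-z_p}\Big)^{-w_p}=\exp\sum_{l\ge1}\frac{s_{jl}x^l}l,\qquad s_{jl}=\sum_{p\ne j}w_p\Big(\frac{z_j}{z_j-z_p}\Big)^l .
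\]
These products and sums include $p=0$. By Lemma \ref{lem:sums}, for large $n$,
\begin{equation}\label{force}
\re s_{j1}\ge q/2,\qquad1\le j\le n-1 .
\end{equation}
If $w_j=1$ then $\psi_j=1$, and if $w_j=2$ then $\psi_j=s_{j1}$. Since $|z_1|=1$, Lemma \ref{lem:sums} also gives $s_{1l}=q+O(\sqrt n)$ for $l\le3$. Thus
\[
\psi_1=\tfrac16\big(s_{11}^3+3s_{11}s_{12}+2s_{13}\big)=\tfrac16q^3(1+o(1)).
\]
In every case $\re\psi_j>0$, so the principal argument $\Arg\psi_j$ is continuous on $\mathcal Q$.

Let $\Theta_j(t)$ be a continuous argument of the denominator in \eqref{res}, with $|\Theta_j(0)|\le\pi$. It suffices to solve
\begin{equation}\label{phase}
\Theta_j(t)=\Arg\psi_j(t),\qquad1\le j\le n-1 .
\end{equation}

\textbf{Step 3: the Jacobian.} The matrix $M=(\partial\Theta_j/\partial t_p)_{j,p\ge1}$ has entries
\[
M_{jj}=w_j-1+\re s_{j1},\qquad M_{jp}=w_p\re\frac{z_p}{z_p-z_j}\quad(p\ne j).
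\]
Since $z_p/(z_p-z_j)+z_j/(z_j-z_p)=1$, we have $w_jM_{jp}+w_pM_{pj}=w_jw_p$ for $p\ne j$. With \eqref{force}, this gives, for real vectors $x$,
\begin{equation}\label{coercive}
\sum_{j,p}w_jx_jM_{jp}x_p=\sum_jw_j\Big(M_{jj}-\frac{w_j}2\Big)x_j^2+\frac12\Big(\sum_jw_jx_j\Big)^2\ge\frac q4\|x\|_2^2 .
\end{equation}
By \eqref{force}, Lemma \ref{lem:sums} and $|z_p|=O(\sqrt n)$, we also have
\begin{equation}\label{rows}
M_{jj}\ge\frac q2,\qquad\Big(\sum_{p\ne j}M_{jp}^2\Big)^{1/2}\le C\sqrt{n\log n}.
\end{equation}
The inequalities \eqref{coercive} and \eqref{rows} pass to the average $\overline M(t)=\int_0^1M(ut)\,du$, which satisfies $\overline M(t)t=\Theta(t)-\Theta(0)$. In particular, $\overline M(t)$ is invertible.

Suppose that $\overline M(t)x=b$ with $\|b\|_\infty\le2\pi$. Since $w_j\le4$ for $j\ge1$, inequality \eqref{coercive} gives $\|x\|_2\le C\sqrt n/q$. Inserting this in the $j$-th equation and using \eqref{rows}, we find
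\[
|x_j|\le\frac2q\Big(2\pi+\frac{Cn\sqrt{\log n}}q\Big)=O\big(n^{-3/5}\sqrt{\log n}\big).
\]
Hence $x\in\mathcal Q$ for large $n$. The continuous map
\[
t\longmapsto\overline M(t)^{-1}\big(\Arg\psi(t)-\Theta(0)\big)
\]
therefore sends $\mathcal Q$ into itself. By Brouwer's theorem it has a fixed point, and this point solves \eqref{phase}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plane}}

\begin{proof}
Lemma \ref{lem:limit}(b), with $\R^2$ itself as the plane, and Lemma \ref{lem:pack} give
\[
\liminf_{d\to0}T_S(d)\ge\frac{(n-1)!}{n\,\kappa^{n-1}}\,e^{-C\sqrt n}.
\]
By \eqref{order}, the same bound holds for $T_S^+$ and $T_{S\cup\{0\}}$. The $N$-th root of the right side is $(1+o(1))\sqrt{n/(e\kappa)}$. Propositions \ref{prop:poly} and \ref{prop:hex} give the matching upper bound for $T_S^+$ and $T_{S\cup\{0\}}$, and hence for $T_S$. By \eqref{convert}, both $\underline C(n)$ and $\overline C(n)$ equal
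\[
(1+o(1))\cdot2\cdot\frac{2n}e\sqrt{\frac{e\kappa}n}=(1+o(1))\sqrt{\frac{32\pi n}{\sqrt3\,e}} .
\]

For the last assertion, take $P(z)=z(z^{n-1}-1)^2$. The residue of $1/P$ at $0$ is $1$. The form $dz/P(z)$ is invariant under rotation by $2\pi/(n-1)$, so the other residues all equal $-1/(n-1)$. Proposition \ref{prop:poly} applies with
\[
T_P=\min\Big(1,\,2\sin\frac\pi{n-1}\Big)^{-N}.
\]
By Lemma \ref{lem:star}, $T_P<T_n$ for $n\ge4$. Now \eqref{convert} gives $\underline C(n)\ge c_n(T_n/T_P)^{1/N}>c_n$. For $n=7$ the factor is $(720^2/924)^{1/12}>1.69$.
\end{proof}

\section{Two-point resolution without the zero frequency}\label{sec:two}

For two sources the boundary suffices exactly, over the whole range of noise levels in \eqref{twopoint}.

\begin{thm}\label{thm:two}
If $k\ge2$, formula \eqref{twopoint} holds for every compact $K$ with $S\subseteq K\subseteq B$.
\end{thm}

We adapt the singular value argument of \cite[Section 5]{LA}, replacing the zero frequency by two boundary frequencies orthogonal to the pair of sources. The matrix below is a generalized Hankel matrix in the sense of \cite{HLL}.

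\begin{proof}
Let $\mu=a_1\delta_{y_1}+a_2\delta_{y_2}$ with $|a_j|\ge1$, and put $\theta=\min(|y_1-y_2|,\pi)$. Choose $\omega_1,\omega_2\in S$ with $\omega_1\cdot(y_1-y_2)=\theta$ and $\omega_2\cdot(y_1-y_2)=0$. For a function $F$ on $S$, set
\[
H[F]=\begin{pmatrix}F(\omega_1)&F(\omega_2)\\F(-\omega_2)&F(-\omega_1)\end{pmatrix}.
\]
Let $v_\pm=(\omega_1\pm\omega_2)/2$, and let $V_\pm$ have columns $(e^{iv_\pm\cdot y_j},e^{-iv_\pm\cdot y_j})^\top$. Then
\[
H[\F\mu]=V_+\operatorname{diag}(a_1,a_2)V_-^\top .
\]
Since $v_\pm\cdot(y_1-y_2)=\theta/2$, each $V_\pm$ has least singular value $2\sin(\theta/4)$. So the least singular value of $H[\F\mu]$ is at least $4\sin^2(\theta/4)$.

If $\widehat\mu$ has at most one atom, the same factorization shows that $H[\F\widehat\mu]$ is singular. The difference of the two matrices has norm at most $2\|\mu-\widehat\mu\|_S$. Thus $E_S(d)\ge2\sin^2(d/4)$ for $d\le\pi$.

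Conversely, following \cite{LA}, take two unit sources at distance $d\le\pi$, and one source of amplitude $1+\cos(d/2)$ at their midpoint. This gives $E_B^+(d)\le1-\cos(d/2)=2\sin^2(d/4)$. The theorem follows from \eqref{order}.
\end{proof}

The proof also gives a test that attains the limit. One declares two sources if, for some $\omega_1,\omega_2\in S$, the least singular value of $H[Y]$ is at least $2\sigma$.

\appendix
\section{Some inequalities}

\begin{lem}\label{lem:pack}
There is an absolute constant $C$ such that, for all $1$-separated points $z_1,\dots,z_n\in\C$ and every $j$,
\[
\prod_{p\ne j}|z_j-z_p|^2\ge\frac{(n-1)!}{\kappa^{n-1}}\,e^{-C\sqrt n}.
\]
\end{lem}

\begin{proof}
Oler's inequality \cite{Oler} states that a $1$-separated subset of a compact convex planar set of area $a$ and perimeter $\ell$ has at most $2a/\sqrt3+\ell/2+1$ points. Let $r_i\ge1$ be the distance from $z_j$ to its $i$-th nearest neighbour. Applying the inequality to the disc of radius $r_i$ about $z_j$ gives
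\[
i\le\kappa r_i^2+\pi r_i\le\kappa r_i^2(1+1/r_i).
\]
This shows first that $r_i^2\ge i/(2\kappa)$, and then that $r_i^2\ge(i/\kappa)\big(1+\sqrt{2\kappa/i}\big)^{-1}$. Multiply over $1\le i<n$.
\end{proof}

\begin{lem}\label{lem:sums}
In the notation of the proof of Proposition \ref{prop:hex}, uniformly in $t\in\mathcal Q$ and $j\ge1$,
\[
\sum_{p\ne j}\frac1{|z_j-z_p|}=O(\sqrt n),\qquad\sum_{p\ne j}\frac1{|z_j-z_p|^2}=O(\log n),\qquad\re s_{j1}\ge q-O(\sqrt n\log n).
\]
\end{lem}

\begin{proof}
The points are $\frac12$-separated, so the $i$-th nearest neighbour of $z_j$ is at distance at least $c\sqrt i$. This gives the first two bounds.

For the third, let $w(\zeta)$ equal $1$ for $|\zeta|\le|\lambda_{q+2}|$, equal $2$ for $|\lambda_{q+2}|<|\zeta|\le|\lambda_{n-1}|$, and vanish elsewhere. We claim that
\begin{equation}\label{riemann}
\sum_{p\ne0,j}\frac{w_p}{z_j-z_p}=\frac\kappa\pi\int\frac{w(\zeta)}{z_j-\zeta}\,dA(\zeta)+O(\log n).
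\end{equation}
Compare the two sides on each Voronoi cell of the lattice. The cell of $\lambda_p$ has area $\pi/\kappa$ and, for $p<n$, contains $z_p$. The cells of $\lambda_0$ and $\lambda_1$, and those within distance $2$ of $z_j$, contribute $O(1)$ in total.

Consider any other cell, at distance $r$ from $z_j$. If it meets one of the two circles on which $w$ jumps, its error is $O(1/r)$. There are $O(r)$ such cells within distance $r$ of $z_j$, so their total error is $O(\log n)$. If it meets neither circle, its error is $O(1/r^2)$, and is zero outside the support of $w$. These errors also sum to $O(\log n)$, which proves \eqref{riemann}.

Since $w$ is radial,
\[
z_j\int\frac{w(\zeta)}{z_j-\zeta}\,dA(\zeta)=\int_{|\zeta|<|z_j|}w\,dA\ge0 .
\]
Multiply \eqref{riemann} by $z_j=O(\sqrt n)$, and add the term $p=0$ of $s_{j1}$, which equals $q$.
\end{proof}

\begin{lem}\label{lem:star}
For every integer $s\ge3$, we have $\min(1,2\sin(\pi/s))^{-2s}<s!^2\big/\binom{2s}s$.
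\end{lem}

\begin{proof}
For $s=3,4,5$ the left side is $1$, and the right side is $36/20$, $576/70$ and $14400/252$ respectively. For $s\ge6$ we have $1\ge2\sin(\pi/s)\ge6/s$, so the left side is at most $(s/6)^{2s}$. The right side is at least $(s/e)^{2s}4^{-s}=(s/(2e))^{2s}$, and $2e<6$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGY} D. Batenkov, G. Goldman and Y. Yomdin, Super-resolution of near-colliding point sources, \emph{Inf. Inference} 10 (2021), 515--572.

\bibitem{DB} N. Diab and D. Batenkov, Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem, arXiv:2610.24670.

\bibitem{Don} D. L. Donoho, Superresolution via sparsity constraints, \emph{SIAM J. Math. Anal.} 23 (1992), 1309--1331.

\bibitem{EN} A. El Badia and T. Nara, An inverse source problem for Helmholtz's equation from the Cauchy data with a single wave number, \emph{Inverse Problems} 27 (2011), 105001.

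\bibitem{FM} M.-E. Fr\'ias-Armenta and J. Muci\~no-Raymundo, Topological and analytical classification of vector fields with only isochronous centres, \emph{J. Difference Equ. Appl.} 19 (2013), 1694--1728.

\bibitem{HLW} X. He, P. Liu and J. Wang, Two-point resolution in spectral super-resolution, arXiv:2605.04601.

\bibitem{HLL} W. Huang, K. Li and P. Liu, Generalized Hankel/Toeplitz matrix for array signal processing, arXiv:2609.03325.

\bibitem{Li} W. Li, Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry, arXiv:2407.10313.

\bibitem{LA} P. Liu and H. Ammari, A mathematical theory of super-resolution and two-point resolution, arXiv:2211.15208.

\bibitem{LHA} P. Liu, Y. He and H. Ammari, A mathematical theory of resolution limits for super-resolution of positive sources, arXiv:2211.13541.

\bibitem{LZ1} P. Liu and H. Zhang, A theory of computational resolution limit for line spectral estimation, \emph{IEEE Trans. Inform. Theory} 67 (2021), 4812--4827.

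\bibitem{LZ2} P. Liu and H. Zhang, Mathematical theory of computational resolution limit in multi-dimensions, arXiv:2103.11632.

\bibitem{MZ} C. P. Mathews and M. D. Zoltowski, Eigenstructure techniques for 2-D angle estimation with uniform circular arrays, \emph{IEEE Trans. Signal Process.} 42 (1994), 2395--2407.

\bibitem{Oler} N. Oler, An inequality in the geometry of numbers, \emph{Acta Math.} 105 (1961), 19--48.

\bibitem{Vek} I. N. Vekua, \emph{Generalized Analytic Functions}, Pergamon Press, 1962.

\bibitem{Vis} C. Visser, A simple proof of certain inequalities concerning polynomials, \emph{Nederl. Akad. Wetensch. Proc.} 48 (1945), 276--281.

\end{thebibliography}
\end{document}
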